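# Truthful maximization of non-monotone submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A random set approximates the maximum of a nonnegative submodular function without looking at the function, so nobody can manipulate it by lying. We ask how much better a truthful-in-expectation mechanism can do. Valuations are nonnegative, submodular, zero on the empty set, and not necessarily monotone. They are accessed by value queries, and we count only queries.

For combinatorial auctions with $n$ bidders and arbitrarily many items, we determine the best ratio up to polylogarithmic factors in $n$: it is $n^{-(2\sqrt2-2)}\approx n^{-0.828}$. Our mechanism is exactly truthful in expectation and makes a polynomial expected number of queries. The matching impossibility result holds for all mechanisms with subexponentially many queries.

For choosing a public set containing at most a $1/N$ fraction of the elements, with $N\ge2$ a fixed integer, no such mechanism beats $1/N$. A random set is therefore optimal up to a factor $1-1/N$. For choosing a public set without constraints, the best truthful ratio lies between $0.276$ and $0.336$. This is strictly above the $1/4$ of a random set and strictly below the $1/2$ attainable without incentives.

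## 1 Introduction

We study submodular maximization when the objective is reported by agents who care about the outcome. Let $X$ be a set of $m$ elements.

**Definition 1.1.** A *valuation* is a function $v:2^X\to\mathbb R_+$ with $v(\emptyset)=0$ and $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T\subseteq X$.

There are $n$ agents with private valuations. An outcome gives agent $i$ a set $S_i$ and has *welfare* $\sum_i v_i(S_i)$. We consider three problems.

- In an *auction*, the sets $S_i$ are disjoint. A bidder cannot discard items that he receives.
- In a *public project*, all agents get the same set, of size at most $m/N$. Here $N\ge2$ is an integer dividing $m$.
- In the *unconstrained problem*, all agents get the same set, of any size.

A mechanism makes value queries to the reported valuations and chooses a random outcome and payments. We call it *truthful* if honest reporting always maximizes an agent's expected value minus his expected payment. It has *ratio* $\alpha$ if its expected welfare is always at least $\alpha\cdot OPT$. All query bounds refer to the expected number of queries on the worst input.

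**Background.** Feige, Mirrokni and Vondrák [9] showed that a uniformly random set achieves $1/4$ for the unconstrained problem. They obtained $2/5$ by local search on a smoothed objective, and used a hidden bipartition to show that beating $1/2$ takes exponentially many queries. The ratio $1/2$ was later attained [1]. Without incentives, the other two problems also have constant-factor algorithms [10].

Work on truthful mechanisms has concentrated on monotone valuations. For these, value queries give a truthful auction with ratio $\Omega(m^{-1/2})$ [4]. Dughmi, Roughgarden and Yan [7] introduced *convex rounding*, in which a family of lotteries is chosen so that expected welfare is concave in its parameters. It gives ratio $1-1/e$ for sums of matroid rank functions, and has an approximately truthful implementation by value queries [6].

Their rounding does not give concavity for general submodular functions. Indeed, Dughmi and Vondrák [8] ruled out ratio $m^{-c}$, for some constant $c>0$, in both auctions and public projects. Dobzinski [3] had ruled out $m^{\epsilon-1/2}$ for public projects whose size is prescribed exactly. We know of no published truthful value-query mechanism for non-monotone bidders that beats order $1/n$ independently of $m$.

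**Our results.** Throughout, let
$$\gamma=3-2\sqrt2,\qquad \beta=1-\gamma=2\sqrt2-2 .$$

| Problem | Random set | Truthful mechanism | Limit for truthful mechanisms |
|---|---|---|---|
| Auction | $\frac1n(1-\frac1n)$ | $\Omega(n^{-\beta}/\log^{3/2}n)$ | $O(n^{-\beta}\log^2 n)$ |
| Public project | $\frac1N(1-\frac1N)$ | $\frac1N(1-\frac1N)$ | $\frac1N$ |
| Unconstrained | $\frac14$ | $0.276$ | $\frac74-\sqrt2<0.336$ |

*Figure 1. The mechanisms use polynomially many queries. The limits apply to $2^{o(m)}$ queries, with $n$ or $N$ fixed and $m\to\infty$.*

We make no claim about running time, or about the best auction ratio as a function of $m$. We do not determine the exact constant for the unconstrained problem.

**Mechanisms.** As in the smooth local search of [9], we optimize the expected value of a biased random set. Our sampling probabilities are themselves random, and are driven by one shared variable. Averaging over a shared parameter also occurs in the potential of Filmus and Ward [11]. We find a differential inequality under which the smoothed objective is concave for *every* submodular function. A suitable solution of this inequality gives the exponent $\beta$.

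**Hardness results.** We show that every truthful mechanism with few queries yields a solution of the same inequality. The proof uses the hidden bipartitions of [9] and the smoothing idea of Vondrák [15]. Their application to a single agent's menu follows [3, 8]. Our additional step is to hide bipartitions along a whole path of blocks, and to compare the mechanism with itself after the blocks exchange halves.

## 2 Concave smoothing

Let $F(y)$ be the expected value of $f$ on a set containing each element $j$ independently with probability $y_j$. If $f$ is submodular, all second derivatives $F_{ij}$ are nonpositive. If $f$ is also nonnegative, Lemma 2.3 of [9] gives, for every $C\subseteq X$,
$$F(p\mathbf 1_C+p'\mathbf 1_{X\setminus C})\ge p(1-p')f(C).\tag{1}$$

Consider random variables $Y_x\in[0,1]$ indexed by $x\in[0,1]$. Write
$$\mu_x=\mathbf E[Y_x],\qquad \Delta(x,a)=\mathbf E[(Y_x-a)_+],$$
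and let $q(x,t)$ be the $t$-quantile of $Y_x$. Subscripts on $\Delta$ and $q$ denote derivatives.

**Definition 2.1.** The family $(Y_x)$ is *admissible* if $\Delta$ is continuous on $[0,1]\times\mathbb R$, the mean $\mu_x$ is affine in $x$, and
$$\Delta_{xx}+4u\,\Delta_{xa}+2u^2\Delta_{aa}\ge0\quad\text{for every }u\in\mathbb R,\tag{2}$$
in the sense of distributions on $(0,1)\times\mathbb R$.

Note that $\Delta_{aa}\ge0$ always holds. When the second derivatives are functions, (2) says that $\Delta_{xx}\ge0$ and $\Delta_{xx}\Delta_{aa}\ge2\Delta_{xa}^2$. Ordinary convexity is the same condition without the factor $2$.

**Theorem 2.2.** *For every admissible family and every submodular $f:2^X\to\mathbb R$, the function*
$$\Phi(x)=\int_0^1F\big(q(x_1,t),\dots,q(x_m,t)\big)\,dt$$
*is concave on $[0,1]^m$.*

*Proof.* We first regularize the family by four operations, each of which preserves admissibility:

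1. Average the laws over a smooth small shift of $x$, and rescale the remaining parameter interval to $[0,1]$.
2. Add a small independent noise with a smooth, compactly supported density.
3. Shrink the values affinely into a compact subinterval of $(0,1)$.
4. Mix in a small amount of the uniform law on $[0,1]$.

As these changes tend to zero, each law converges weakly, so its quantiles converge almost everywhere and $\Phi$ converges pointwise. We may therefore assume that $\Delta$ is smooth and $\Delta_{aa}>0$ on $[0,1]^2$.

From $1+\Delta_a(x,q)=t$ we get $q_t=1/\Delta_{aa}$ and $q_x=-\Delta_{xa}/\Delta_{aa}$. Put
$$J(x,t)=\int_t^1q(x,s)\,ds=\Delta(x,q)+(1-t)q .$$
Then $J_x=\Delta_x(x,q)$, and hence
$$J_{xx}=\Delta_{xx}-\frac{\Delta_{xa}^2}{\Delta_{aa}}\ge\frac{\Delta_{xa}^2}{\Delta_{aa}}=\frac{q_x^2}{q_t}.$$
Moreover, $J_{xx}$ vanishes at $t=1$, and also at $t=0$ because the mean is affine.

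Let a superscript $i$ denote evaluation at $(x_i,t)$. Since $q_{xx}=-\partial_tJ_{xx}$, integration by parts gives
$$\int_0^1F_i\,q^i_{xx}\,dt=\int_0^1\sum_jF_{ij}\,q_t^j\,J^i_{xx}\,dt .$$
The second derivative of $\Phi$ in a direction $z$ therefore equals
$$\int_0^1\sum_{i,j}F_{ij}\Big[z_iz_j\,q_x^iq_x^j+\tfrac12z_i^2J_{xx}^i\,q_t^j+\tfrac12z_j^2J_{xx}^j\,q_t^i\Big]dt .$$
Each bracket is nonnegative, by $J_{xx}\ge q_x^2/q_t$ and the AM–GM inequality. As $F_{ij}\le0$, the theorem follows. □

For auctions we need a family in which $\mu_0$ is about $1/n$ and $\mu_1$ is much larger.

**Lemma 2.3.** *For all sufficiently large $n$, there is an admissible family with $\mu_0=O(\sqrt{\log n}/n)$ and $\mu_1=\Omega(n^{-\beta})$.*

*Proof.* We transform a shifted Gaussian, and modify its tails to keep the values bounded. Let $\varphi$ be the standard Gaussian density and $\Psi$ its upper tail. Define $B$ and $R$ by $e^{B^2/4}=n$ and $B=(2+\sqrt2)R$. Then
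$$e^{(B-R)^2/2}=n,\qquad e^{R^2/2}=n^\gamma .$$
Put
$$\lambda(z)=\begin{cases}e^{z^2/3}&z<0,\\ 1&0\le z\le B,\\ e^{(z^2-B^2)/3}&z>B,\end{cases}\qquad h(b)=\int_{-\infty}^b\frac{e^{z^2/4}}{\lambda(z)}\,dz,\qquad H=h(\infty).$$
Let $\xi^*(z)=0$ for $z\le B$ and $\xi^*(z)=R$ for $z>B$. For $\xi\in[0,R]$ define
$$\rho_\xi(z)=\lambda(z)\varphi(z-\xi)+\lambda'(z)\big[\Psi(z-\xi^*(z))-\Psi(z-\xi)\big].$$
The second term is nonnegative, since its two factors have the same sign. Also
$$\partial_\xi\rho_\xi(z)=-\partial_z\big[\lambda(z)\varphi(z-\xi)\big],\tag{3}$$
so the mass $Z=\int\rho_\xi$ does not depend on $\xi$.

Let $I(\xi)=\int_0^\xi e^{s^2/2}ds$. For $x=I(\xi)/I(R)$, let $Y_x=h(b)/H$, where $b$ has density $\rho_\xi/Z$.

*Admissibility.* Condition (2) is unchanged by positive rescalings of $x$, $a$ and $\Delta$. So consider $D=ZH\Delta$ as a function of $I=I(\xi)$ and $h=h(b)$. By (3),
$$D_I=\int_b^\infty g(z)\,dz,\qquad g(z)=e^{z^2/4-\xi^2/2}\varphi(z-\xi)=\frac{e^{-(z-2\xi)^2/4}}{\sqrt{2\pi}} .$$
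At $b=-\infty$ this equals $\sqrt2$, so the mean is affine. Further,
$$D_{II}=2e^{-\xi^2/2}g(b),\qquad D_{Ih}=-\frac{g(b)}{h'(b)},\qquad D_{hh}=\frac{\rho_\xi(b)}{h'(b)}\ge\frac{e^{\xi^2/2}g(b)}{h'(b)^2}.$$
Thus $D_{II}D_{hh}\ge2D_{Ih}^2$. The first derivatives of $D$ are continuous, including across $h=0$ and $h=H$, so the second derivatives have no singular part. This proves (2).

*The means.* Integrating over the three ranges gives $H=\Theta(n/R)$. On $z\le B$ we have $\rho_0=\lambda\varphi$, which has mass $O(1)$. On $z>B$, integration by parts and $B>3R$ give
$$\int_B^\infty\rho_0\le2\int_B^\infty\lambda(z)\varphi(z-R)\,dz\le2e^{-(B-R)^2/2}\int_0^\infty e^{-s^2/6}ds=O(1/n).$$
Hence $1\le Z=O(1)$.

Using $h(z)\le O(1)+z_+e^{z^2/4}$ for $z\le B$, and $h\le H$ for $z>B$, we get $\int h\rho_0=O(1)$. Therefore $\mu_0=O(R/n)$. Finally, $I(R)=\Theta(n^\gamma/R)$, so
$$\mu_1-\mu_0=\frac{\sqrt2\,I(R)}{ZH}=\Theta(n^{\gamma-1}).\qquad\square$$

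A simpler family suffices for the unconstrained problem.

**Lemma 2.4.** *There is an admissible family with $\int_0^1q(1,t)(1-q(0,t))\,dt=21/76$.*

*Proof.* Let $W_x$ have density $4/3$ on $[x/2,(x+1)/2]$ and density $2/3$ on the rest of $[0,1]$. Its mean is $5/12+x/6$, and its function $\Delta$ is continuously differentiable. On the moving interval,
$$(\Delta_{xx},\Delta_{xa},\Delta_{aa})=(\tfrac16,-\tfrac13,\tfrac43),$$
and elsewhere $\Delta_{xx}=\Delta_{xa}=0$. So $(W_x)$ is admissible.

The quantiles of $W_0$ and $W_1$ are $w_0=\max\{\frac{3t}4,\frac{3t-1}2\}$ and $w_1=\min\{\frac{3t}2,\frac{3t+1}4\}$. They satisfy
$$\int_0^1(w_0-\tfrac12)(w_1-\tfrac12)\,dt=\tfrac5{144}-\tfrac1{288}+\tfrac5{144}=\tfrac{19}{288}.$$
For $Y_x=\frac12+s(W_x-\frac12)$, the integral in the lemma is $\frac14+\frac s{12}-\frac{19}{288}s^2$. Take $s=12/19$. □

## 3 Truthful mechanisms

### 3.1 Exact truthfulness from concavity

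Value queries only let us estimate the smoothed objective, and approximate optimization need not be truthful. We instead sample a parameter with density proportional to a high power of the objective.

Related uses of sampling appear in the exponential mechanism of Huang and Kannan [13] and in the Bernoulli factories of Dughmi, Hartline, Kleinberg and Niazadeh [5]. See [2] for high-accuracy sampling with noisy queries, and [12] for the final correction step.

Let $Q=[0,1]^m$ for the unconstrained problem, and let
$$Q=\{x\in\mathbb R_+^{n\times m}:\textstyle\sum_ix_{ij}\le1\text{ for all }j\}$$
for auctions. Write $d=\dim Q$. In both cases $Q$ contains a ball of radius $1/(2d)$, and there are at most $2^d$ outcomes.

**Proposition 3.1.** *Let $\mathcal R(x)$, $x\in Q$, be random outcomes that do not depend on the reports. Suppose that their expected welfare $\Phi(x)$ is concave for every profile. Then for every fixed $\epsilon>0$ there is a truthful mechanism with $\mathrm{poly}(n,m)$ queries and expected welfare at least $(1-O(\epsilon))\max_Q\Phi$.*

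We use the following theorem of Lovász and Vempala [14, Theorem 1.1]. Let $\pi$ be a log-concave density on $\mathbb R^d$ whose support has diameter at most $D$, and whose level set of probability $1/8$ contains a ball of radius $\rho$. Start the hit-and-run walk from a density at most $W\pi$. Then after $\mathrm{poly}(d,D/\rho,\log W,k)$ steps, its law is within total variation distance $2^{-k}$ of $\pi$. A step of this walk chooses a random line through the current point and samples from the restriction of $\pi$ to that line.

*Proof of Proposition 3.1.* There are $d$ outcomes that use a single element. Let $M$ be the sum of their welfares. By subadditivity, every outcome has welfare at most $M$. If $M=0$, return the empty outcome.

Otherwise, modify $\mathcal R(x)$ so that it returns a uniformly random single-element outcome with probability $\epsilon$, and a uniformly random outcome with probability $\epsilon$. Concavity is preserved, the maximum drops by at most a factor $1-2\epsilon$, and now $\epsilon M/d\le\Phi\le M$.

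*The allocation rule.* Let $p=\lceil d\epsilon^{-1}\ln(1/\epsilon)\rceil$, and let $\mathbf E_Q$ denote the uniform average over $Q$. Let $\pi_r$ have density proportional to $\Phi^r$. Put
$$V=(\mathbf E_Q\Phi^p)^{1/p},\qquad \nu_r=\mathbf E_{\pi_r}\Phi,\qquad \kappa=\frac V{\nu_{p-1}}=\frac{(\nu_0\cdots\nu_{p-1})^{1/p}}{\nu_{p-1}} .$$
The $\nu_r$ are nondecreasing, so $\epsilon/d\le\kappa\le1$. With probability $(1-\epsilon)\kappa$, return $\mathcal R(x)$ for $x\sim\pi_{p-1}$. Otherwise return the empty outcome. Call this law $\mathcal D$.

Consider any other profile, with objective $\Phi'$. Its expected welfare under $\mathcal D$ is
$$(1-\epsilon)\frac{\mathbf E_Q[\Phi^{p-1}\Phi']}{V^{p-1}}\le(1-\epsilon)\big(\mathbf E_Q(\Phi')^p\big)^{1/p}$$
by Hölder's inequality, with equality when $\Phi'=\Phi$. Thus the rule maximizes expected welfare over its own range of distributions.

VCG payments therefore make it truthful. To obtain them, rerun the rule with agent $i$'s valuation set to zero. Charge him the other agents' welfare in that run minus their welfare in the actual outcome.

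Let $x^*$ maximize $\Phi$. The set $x^*+\epsilon(Q-x^*)$ has relative volume $\epsilon^d$, and on it $\Phi\ge(1-\epsilon)\Phi(x^*)$. Hence $V\ge(1-\epsilon)e^{-\epsilon}\Phi(x^*)$.

It remains to sample from $\mathcal D$. Scale so that $M=1$. Call an error *negligible* if it can be made $2^{-k}$ using at most $\mathrm{poly}(n,m,k)$ queries.

*Estimating powers.* Suppose we can sample a $[0,1]$-valued variable with mean $\nu\ge\epsilon/d$, and let $|a|\le p$. Take independent sample averages $\hat\nu_0,\dots,\hat\nu_k$. For any inverse polynomial $\eta$, Hoeffding's inequality lets us assume, at negligible cost in total variation, that each lies in $(1\pm\eta)\nu$ and still has mean $\nu$. Define
$$T=\hat\nu_0^{\,a}\sum_{j=0}^k\binom aj\prod_{l=1}^j\Big(\frac{\hat\nu_l}{\hat\nu_0}-1\Big).$$
Given $\hat\nu_0$, the expectation of $T$ is a truncated binomial series for $\nu^a$. Since $|\binom aj|\le(p+1)^j$, a small enough $\eta$ gives $\mathbf E T=(1\pm2^{-k})\nu^a$. It also puts $T$ itself within any prescribed inverse polynomial relative error of $\nu^a$.

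*Sampling from $\pi_r$, for $r<p$.* This density is log-concave, and the uniform density is at most $(d/\epsilon)^p\pi_r$.

To check the ball condition, let $\Lambda\subseteq Q$ be convex with $\pi_r(\Lambda)\ge1/8$, and let $\omega$ be its width in a unit direction $u$. Let $z$ be the center of the ball in $Q$, and put $s=1/(p+d+1)$. By concavity, each set
$$(1-s)\Lambda+s(z+tu),\qquad |t|\le1/(2d),$$
has measure at least $(1-s)^{r+d}/8>1/22$. Two of these sets are disjoint if their values of $t$ differ by more than $\omega/s$. Therefore $\omega\ge s/(21d)$. A convex body has inradius at least its minimum width divided by $d+1$, so $\Lambda$ contains a ball of inverse polynomial radius.

To perform one step of the walk, estimate $\Phi$ at $20p+1$ equally spaced points of the chord. By concavity and nonnegativity, this gives a number $\hat\Phi$ such that the maximum on the chord is $(1\pm\frac1{2p})\hat\Phi$, except with negligible probability. Propose a uniform point $x$ of the chord, and accept it with probability $T/(4\hat\Phi^r)$, where $T$ estimates $\Phi(x)^r$.

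By concavity, each trial succeeds with probability $\Omega(1/p)$, so we may stop after polynomially many trials. The accepted point has the required law up to negligible error. We can therefore sample from $\pi_r$ with negligible error.

*Removing the error.* We now have sample access to variables with means $\nu_r$. Multiplying independent estimates of their powers gives an estimate of $\kappa$ with relative error at most $\epsilon$ and negligible bias. Thus, with polynomially many queries, we can sample from a law $\mathcal D'$ within distance $2^{-k}$ of $\mathcal D$.

Every outcome has probability at least $(1-\epsilon)\epsilon^22^{-d}/d$ under $\mathcal D$. So for a polynomial $k$, we have $(1-2^{-m})\mathcal D'\le\mathcal D$ pointwise. With probability $1-2^{-m}$, sample from $\mathcal D'$. Otherwise query all $n2^m$ values and sample from
$$2^m\big(\mathcal D-(1-2^{-m})\mathcal D'\big).$$
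The result has law exactly $\mathcal D$, and the second branch adds only $n$ queries in expectation. □

### 3.2 Auctions

Use the family of Lemma 2.3, and put $L=2+n\mu_0(1+\ln n)=O(\log^{3/2}n)$.

**The Quantile Lottery: QL.** Given $x\in Q$:

1. Choose $t\in[0,1)$ uniformly, and let $t_i=t+i/n \bmod 1$.
2. Independently for each item $j$, give it to bidder $i$ with probability $q(x_{ij},t_i)/L$, and to nobody with the remaining probability.

**Theorem 3.2.** *For auctions with $n\ge2$ bidders, there is a truthful mechanism with $\mathrm{poly}(n,m)$ queries and ratio $\Omega(n^{-\beta}/\log^{3/2}n)$.*

*Proof.* Adding dummy bidders if necessary, assume that $n$ is large enough for Lemma 2.3.

We first check that Step 2 is well defined. By (2), $\Delta$ is convex, so
$$\Delta(x,x)\le(1-x)\Delta(0,0)+x\Delta(1,1)\le\mu_0 .$$
Since $(1-t)(q(x,t)-x)\le\Delta(x,x)$, we obtain
$$q(x,t)\le\min\Big\{1,\;x+\frac{\mu_0}{1-t}\Big\}.$$
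In increasing order, the numbers $1-t_i$ are at least $0,\frac1n,\dots,\frac{n-1}n$. Hence $\sum_iq(x_{ij},t_i)\le L$ for every item $j$.

Each $t_i$ is uniform, and the family $(Y_x/L)$ is admissible. By Theorem 2.2, each bidder's expected value under QL is concave in $x$.

Let $(C_i)$ be an optimal allocation and $x$ its indicator. Since $q(0,t)/L\le1/2$, inequality (1) shows that bidder $i$ gets expected value at least $\mu_1v_i(C_i)/(2L)$. Now apply Proposition 3.1. □

### 3.3 Public sets

**Theorem 3.3.** *The unconstrained problem has a truthful mechanism with $\mathrm{poly}(n,m)$ queries and ratio $0.276$. Public projects have a truthful mechanism with no queries and ratio $\frac1N(1-\frac1N)$.*

*Proof.* Let $f=\sum_iv_i$. For the first claim, use the family of Lemma 2.4. Choose $t$ uniformly, and include each $j$ independently with probability $q(x_j,t)$. Expected welfare is concave by Theorem 2.2. By (1), it is at least $\frac{21}{76}OPT$ at the indicator of an optimal set. Apply Proposition 3.1, noting that $21/76>0.276$.

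For the second claim, divide $X$ into groups of size $N$ and choose one uniform element from each. For disjoint sets $A$ and $S$, submodularity gives
$$f(S\cup A)-f(S)\le\sum_{j\in A}\big(f(S\cup\{j\})-f(S)\big).$$
Applied to one group at a time, this shows that the expected value is at least $F(\frac1N\mathbf 1)$. Now use (1). □

## 4 Inapproximability results

Throughout this section, fix a truthful mechanism with $2^{o(m)}$ queries whose ratio is at least $\alpha$ for all $m$. In auctions, $n\ge2$ is fixed. In the other two problems, one agent suffices, and $N$ is fixed. Queries used only to compute payments need not be counted.

**Theorem 4.1.** *For auctions, $\alpha=O(n^{-\beta}\log^2n)$. For public projects, $\alpha\le1/N$. For the unconstrained problem, $\alpha\le\frac74-\sqrt2$.*

We first derive inequalities that the output of the mechanism must satisfy, and then turn them into an admissible family.

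### 4.1 What truthfulness forces

A *gadget* is a continuous function $G:\mathbb R^2\to\mathbb R$ that is symmetric, submodular, and concave in each variable. The basic example is $-pp'$, which up to linear terms is the cut function of a complete bipartite graph. The next lemma adapts the smoothing in [9, 15].

**Lemma 4.2.** *For every gadget $G$ and $\eta>0$, there are $\zeta>0$ and a smooth function $\hat G$ on $[0,1]^2$ with the following properties. All its second derivatives are nonpositive, $|\hat G-G|\le\eta$, and*
$$\hat G(p,p')=\hat G\big(\tfrac{p+p'}2,\tfrac{p+p'}2\big)\quad\text{whenever }|p-p'|\le\zeta .$$

*Proof.* Convolving with a symmetric bump, we may assume that $G$ is smooth. Write $p=y+z$ and $p'=y-z$.

For small $\eta'>0$, choose a smooth odd function $\chi$ that vanishes near $0$ and satisfies
$$0\le\chi'\le1,\qquad \chi'(z)=1\text{ for }|z|\ge\eta',\qquad |z\chi''(z)|\le\eta' .$$
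It suffices to let $\chi'$ rise slowly as a function of $\ln|z|$. Put
$$\hat G(p,p')=G\big(y+\chi(z),\,y-\chi(z)\big)-\tfrac\eta2y^2 .$$

Both arguments of $G$ are nondecreasing in $p$ and in $p'$. So each second derivative of the first term is a nonpositive quantity plus $\pm\frac14(G_1-G_2)\chi''$. By symmetry, $|G_1-G_2|=O(|z|)$ at the point in question. The extra term is therefore $O(\eta')$, and for small $\eta'$ it is outweighed by the $-\eta/4$ coming from the second term. The remaining properties follow from $|\chi(z)-z|\le\eta'$ and the vanishing of $\chi$ near $0$. □

Fix $K\ge2$. We use two *large* indices $0,K$ and the *small* indices $1,\dots,K-1,*$. Each small index $b$ has two successors: $i^\pm=i\pm1$, while $*^+=K$ and $*^-=0$.

Call a random vector $(Y_0,\dots,Y_K,Y_*)\in[0,1]^{K+2}$ *stable* if
$$\mathbf E\,G(Y_{b^+},Y_{b^-})\le\mathbf E\,G(Y_b,Y_b)\tag{4}$$
for every small index $b$ and every gadget $G$.

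**Lemma 4.3.** *For every $K$ there is a stable vector satisfying the following conditions.*

- *For auctions: $\mathbf EY_K\ge(1-1/e)\alpha$ and $\mathbf EY_0\le2/n$.*
- *For public projects, given any $c\in(0,1/N]$: $\mathbf EY_K\ge\alpha$, and $Y_0\le\frac1{N(1-c)}$ almost surely.*
- *For the unconstrained problem: $\mathbf E[Y_K(1-Y_0)]\ge\alpha$.*

*Proof.* The laws satisfying the relevant conditions form a compact convex set $\mathcal P$, and the gadgets form a convex cone. By the minimax theorem, it suffices to show that for each choice of gadgets $(G_b)$, some law in $\mathcal P$ satisfies
$$\sum_b\mathbf E\big[G_b(Y_{b^+},Y_{b^-})-G_b(Y_b,Y_b)\big]\le0.\tag{5}$$
Here and below, sums range over the small indices.

*The valuations.* Fix small $\tau,\eta,\theta>0$. Take $\hat G_b$ from Lemma 4.2, with a common $\zeta$. Set $c=1/n$ for auctions and $c=1/2$ for the unconstrained problem, and let $r=\lfloor\theta m\rfloor$.

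Let $\Pi$ be a uniformly random partition of $X$ into small blocks $B_b$ of size $2r$, a block $B_K$ of size $\lfloor cm\rfloor$, and a remaining block $B_0$. Let $y_b(S)$ be the fraction of $B_b$ that lies in $S$. Let $w=y_K(1-y_0)$ for the unconstrained problem, and $w=y_K$ otherwise. Define
$$f_\Pi(S)=w+\tau\Big(C\,\mathbf 1[S\ne\emptyset]+\sum_b\big[\hat G_b(y_b,y_b)-\hat G_b(0,0)\big]\Big),$$
where $C=2\sum_b(1+\max_{[0,1]^2}|G_b|)$.

Split every small block uniformly into halves $B_b^+$ and $B_b^-$, in which $S$ has densities $y_b^+$ and $y_b^-$. Define $\hat f$ by replacing $\hat G_b(y_b,y_b)$ with $\hat G_b(y_b^+,y_b^-)$. Both $f_\Pi$ and $\hat f$ are submodular, vanish on $\emptyset$, and lie between $w$ and $w+2\tau C$. So both are valuations.

In an auction, focus on one bidder. Draw the other valuations independently from the distribution of $f_\Pi$, and regard them as part of the mechanism's randomness.

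*The halves do not affect utility.* Let $A(f)$ be the agent's set when he reports $f$, and let $U(f)$ be his expected utility when this report is honest. By truthfulness, $s\mapsto U(sf)$ is convex with subgradient $\mathbf Ef(A(sf))$. Hence
$$U(f)=U(0)+\int_0^1\mathbf E\,f(A(sf))\,ds .$$

A run on $sf_\Pi$ is independent of the halves. By Hoeffding's inequality, each set that it queries or outputs has some $|y_b^+-y_b^-|>\zeta$ with probability at most $2Ke^{-\zeta^2r/2}$. So with probability $1-o(1)$, uniformly in $s$, the two valuations agree on all of these sets. In that event the runs on $sf_\Pi$ and $s\hat f$ coincide. Therefore
$$\mathbf E\,U(\hat f)\le\mathbf E\,U(f_\Pi)+o(1).\tag{6}$$

*A possible lie.* Form a new partition $\Pi'$ as follows. Move each half $B_b^\pm$ to block $b^\pm$. Move $r$ random elements of $B_0$ to block $1$, and another $r$ to block $*$. Likewise move $r$ random elements of $B_K$ to block $K-1$, and another $r$ to block $*$.

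All block sizes are preserved. By symmetry, $\Pi'$ has the same distribution as $\Pi$. An agent with valuation $\hat f$ could report $f_{\Pi'}$ and receive $S=A(f_{\Pi'})$. Truthfulness gives
$$U(\hat f)\ge U(f_{\Pi'})+\mathbf E\big[\hat f(S)-f_{\Pi'}(S)\big].$$
Averaging and using (6), we find
$$\mathbf E\big[\hat f(S)-f_{\Pi'}(S)\big]\le o(1).\tag{7}$$

Let $Y_b$ be the density of $S$ in block $b$ of $\Pi'$. Given $\Pi'$ and $S$, the half $B_b^\pm$ is a uniform $r$-subset of block $b^\pm$. Hence $\mathbf E|y_b^\pm(S)-Y_{b^\pm}|=o(1)$. The densities of $S$ in the large blocks of $\Pi$ and $\Pi'$ differ by $O(\theta/c)$. Thus (7) bounds the left side of (5) by
$$2K\eta+O\Big(\frac{\theta}{c\tau}\Big)+o(1).$$
In an auction, this holds for each bidder, and we take the law of $Y$ for a uniformly random bidder.

*The side conditions.* In an auction, consider giving each item to a bidder whose block $B_K$ contains it, if there is one. This shows that $\mathbf E[OPT]\ge(1-1/e)n$. The ratio of the mechanism then gives $\mathbf EY_K+2\tau C\ge(1-1/e)\alpha$. Since the bundles are disjoint, $\mathbf EY_0\le m/(n|B_0|)$.

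In the other two problems, $B_K$ is feasible, so $OPT\ge1$ and $\mathbf Ew\ge\alpha-2\tau C$. For public projects, we also have $Y_0\le m/(N|B_0|)$.

Take successive subsequential limits as $m\to\infty$, $\theta\to0$, $\eta\to0$ and $\tau\to0$. The limiting law lies in $\mathcal P$ and satisfies (5). □

### 4.2 Recovering the differential inequality

The gadgets $\pm(p+p')$ show that, for a stable vector, $\mathbf EY_i$ is affine in $i$ and $\mathbf EY_*=\frac12(\mathbf EY_0+\mathbf EY_K)$.

**Lemma 4.4.** *Given a stable vector for every $K$, there is an admissible family such that $\mathbf EY_0\to\mu_0$ and $\mathbf EY_K\to\mu_1$ along a subsequence.*

*Proof.* Put $\Delta^K(i/K,a)=\mathbf E(Y_i-a)_+$, and interpolate linearly in $x$. The gadget $-(p-a)_+-(p'-a)_+$ shows that $\Delta^K$ is convex in $x$. These functions are also locally uniformly bounded and 1-Lipschitz in $a$.

Hence a subsequence converges locally uniformly on $(0,1)\times\mathbb R$, and we may assume that the endpoint means converge as well. The limit $\Delta$ extends continuously to $x=0,1$. By weak compactness, it describes a family of laws on $[0,1]$ with affine mean. It remains to prove (2).

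For $h>0$, define
$$G(p,p')=\begin{cases}0&\min(p,p')\le0,\ p+p'\le h,\\ -pp'&0<p,p'<h,\\ -h(p+p'-h)&\max(p,p')\ge h,\ p+p'\ge h.\end{cases}$$
The three regions cover the plane, and $G$ is continuous. On them $-G_1$ equals $0$, $p'$ and $h$, respectively, so it is nondecreasing in both variables. Thus $G$ is a gadget. On the diagonal,
$$-G(y,y)=2\int_0^h(y-a)_+\,da .$$
For $0<e<h$, we claim that
$$-G(p,p')\le\int_e^h(p-a)_+\,da+e(p-h)_++e\,(p')_++\int_0^{h-e}(p'-a)_+\,da .$$
Indeed, equality holds on the line $p=p'+e$. The derivative in $p$ of the right side minus the left side is $G_1(p,p')-G_1(p,p-e)$. This is nonpositive for $p<p'+e$ and nonnegative for $p>p'+e$, which proves the claim.

Translate the gadget to an interval $[l,l']$ of length $h$, and apply (4). Let $\delta=1/K$, and write $\Delta^K_\pm(a)=\Delta^K(x\pm\delta,a)$. We obtain
$$\int_{l+e}^{l'}\Delta^K_++e\,\Delta^K_+(l')+e\,\Delta^K_-(l)+\int_l^{l'-e}\Delta^K_--2\int_l^{l'}\Delta^K(x,a)\,da\ \ge\ 0.$$
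By interpolation, this holds for all $x\in[\delta,1-\delta]$. Away from the ends of that interval, it is preserved by convolution with a fixed smooth bump in $(x,a)$.

For the convolved function, take $e=2u\delta$ with $u>0$. By Taylor's theorem, the left side equals
$$\delta^2\Big(\int_l^{l'}\Delta^K_{xx}\,da+\big[4u\Delta^K_x+2u^2\Delta^K_a\big]_{a=l}^{a=l'}\Big)+O(\delta^3).$$
Divide by $\delta^2$ and let $K\to\infty$. Since the interval and the bump are arbitrary, (2) follows for $u>0$. Exchanging $p$ and $p'$ gives $u<0$, and $u=0$ follows by continuity. □

### 4.3 The three bounds

The exponent comes from factoring the operator in (2):
$$\partial_x^2+4u\,\partial_x\partial_a+2u^2\partial_a^2=\big(\partial_x+(2-\sqrt2)u\,\partial_a\big)\big(\partial_x+(2+\sqrt2)u\,\partial_a\big).$$
The two directions have slopes in the ratio $\Gamma=3+2\sqrt2=1/\gamma$.

Let $v=(x,a)$ and $v'=(x',a')$ have positive coordinates, with $x+x'\le1$ and $a'/x'=\Gamma a/x$. Integrating (2) over the parallelogram spanned by $v$ and $v'$, and using $\Delta(0,0)=\mu_0$, gives
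$$\Delta(v)+\Delta(v')\le\Delta(v+v')+\mu_0.\tag{8}$$
For nonsmooth $\Delta$, this follows by convolution in the interior and then by continuity. We also use the elementary facts
$$\Delta(1,1)=0,\qquad \Delta(x,a)\ge\max\{0,\mu_x-a\}.$$

*Proof of Theorem 4.1.*

*Auctions.* Lemmas 4.3 and 4.4 give an admissible family with $\mu_0\le2/n$ and $\mu_1\ge(1-1/e)\alpha$. Put $s=1/\ln n$ and
$$v_j=(x_j,a_j)=\big((1+s)^{-j},\,(1+\Gamma s)^{-j}\big).$$
Then $v_{j-1}-v_j=(sx_j,\Gamma sa_j)$, so (8) gives $\Delta(v_j)\le\Delta(v_{j-1})+\mu_0$. Since $\Delta(v_0)=0$,
$$\mu_1x_j-a_j\le\Delta(v_j)\le j\mu_0 .$$

Take the least $j$ with $a_j\le1/n$, so that $j=O(\log^2n)$ and $a_j=\Theta(1/n)$. From
$$\ln(1+s)\le s\le\gamma(1+\Gamma s)\ln(1+\Gamma s)$$
we get $x_j\ge a_j^{\gamma(1+\Gamma s)}=\Omega(n^{-\gamma})$. Therefore
$$\mu_1\le\frac{j\mu_0+a_j}{x_j}=O(n^{\gamma-1}\log^2n).$$

*Public projects.* Take the stable vector of Lemma 4.3, and put $t=1/(N(1-c))$. Suppose that $Y_{i-1}\le t$ almost surely, where $1\le i<K$. Applying (4) to the gadget $-(p-t)_+(p'-t)_+$ gives $\mathbf E(Y_i-t)_+^2\le0$. By induction, $Y_{K-1}\le t$ almost surely.

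Since the means are affine,
$$(1-1/K)\,\alpha\le\mathbf EY_{K-1}\le t .$$
Let $K\to\infty$ and $c\to0$.

*The unconstrained problem.* Applying (4) at the index $*$ to the gadget $-pp'$ gives
$$\mathbf E[Y_KY_0]\ge\mathbf EY_*^2\ge\Big(\frac{\mathbf EY_0+\mathbf EY_K}2\Big)^2 .$$
Pass to the family of Lemma 4.4, and write $\bar\mu=(\mu_0+\mu_1)/2$. Then
$$\alpha\le\mu_1-\bar\mu^2=\bar\mu(1-\bar\mu)+\frac{\mu_1-\mu_0}2\le\frac14+\frac{\mu_1-\mu_0}2 .$$

For $0<s<1$, let $\sigma=1/(s+\Gamma(1-s))$. Apply (8) to $v=(s,s\sigma)$ and $v'=(1-s,(1-s)\Gamma\sigma)$, whose sum is $(1,1)$. We get
$$\mu_0+s(\mu_1-\mu_0)-s\sigma\le\Delta(v)\le\mu_0 .$$
Thus $\mu_1-\mu_0\le\sigma$, and $\sigma\to\gamma$ as $s\to0$. We conclude that $\alpha\le\frac14+\frac\gamma2=\frac74-\sqrt2$. □
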